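\documentclass[review]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}

\begin{document}

\begin{frontmatter}

\title{Restarted Asynchronous ADMM for Non-Convex AC Optimal Power Flow:\\ Convergence Time in Terms of the Partition and the Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distributed methods for the non-convex AC Optimal Power Flow problem are meant for large grids, but their theory does not say how long they take on a given partition with given delays. This paper proposes a restarted asynchronous Alternating Direction Method of Multipliers (ADMM) with convex regional subproblems and no master node. Near every nondegenerate local minimum, it reaches relative accuracy $\epsilon$ in time $CT\log(2/\epsilon)$. The time $T$ is given by an explicit eigenvalue built from the line admittances, the tie lines and known local delay bounds, and $C$ depends on neither the partition nor the delays. Generator, voltage and current limits may bind, provided that lines with current limits are not cut. If the optimal nodal prices also satisfy an explicit condition, a safeguarded version obeys such a bound from a flat start, and its limit is the global optimum. Under that condition, $C$ is moreover independent of the size of the network when the voltage and current limits are slack, the reference bus trades at a fixed price and the power flow has a stability margin. On a feeder with $n$ lines and equal delays, the method takes time of order $n$ to reduce the error by a fixed factor. No algorithm that communicates along the lines improves on this order, whereas standard synchronous ADMM can need order $n^4$ iterations, whatever its penalty.
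\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The main argument for optimizing a power system region by region is scalability. Each control region keeps its own data, solves a small problem and talks only to the regions across its tie lines. The argument is convincing only if the time to convergence grows slowly with the grid and is not dictated by its slowest region.

The central problem in this setting is AC Optimal Power Flow (OPF). Consider a connected network with reference bus $0$ and arbitrarily oriented lines $e=(i,j)$ of series impedance $Z_e$. The complex power injected at bus $i$ is $S_i(V)=V_i\sum_{e=\{i,j\}}\overline{(V_i-V_j)/Z_e}$, and the problem is
\begin{subequations}
\label{eq:opf}
\begin{align}
\underset{V,\,y}{\text{minimize}}\quad&\sum_i c_i(y_i)\\
\text{subject to}\quad&y_i=Q_i(V):=\big(S_i(V),\,|V_i|^2\big),\quad\forall i,\label{eq:flow}\\
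&V\in\cV .
\end{align}
\end{subequations}
Each $c_i$ is closed, proper and convex. It may take the value $+\infty$, so it encodes the load, the generator limits, the lower and upper voltage limits and any shunt at bus $i$. The set $\cV$ imposes current limits $|V_i-V_j|\le d_e^{\max}$ on a subset $\cE_0$ of the lines, and a reference condition, either $\operatorname{Im}V_0=0$ or $V_0=1$. Constraint \eqref{eq:flow} is non-convex and couples the regions.

Guo, Hug and Tonguz \cite{guo2017async} proposed an asynchronous Alternating Direction Method of Multipliers (ADMM) for such problems, and observed that it can outrun the synchronous method on large systems. Their analysis is asymptotic and makes assumptions on the iterates. They concluded by asking how the communication delays, the partition and the parameters affect the speed of convergence.

This paper answers that question for a restarted form of asynchronous ADMM. The partition and the delays enter through a single time $T$, which we call the \emph{period} of the partition (Definition \ref{def:period}). The method reaches relative accuracy $\epsilon$ in time
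\begin{equation}
\label{eq:headline}
C\,T\log(2/\epsilon),
\end{equation}
where $C$ is a property of the centralized problem. Theorem \ref{thm:main} proves this in three settings. In all of them, local delay bounds are known and the lines in $\cE_0$ are not cut.
\begin{enumerate}
\item The bound holds near every nondegenerate local minimum of \eqref{eq:opf}, whether or not a convex relaxation is exact. Here $C$ is polynomial in a condition number of the problem.
\item If the optimal prices also satisfy an explicit inequality, it holds from a flat start and the limit is the global optimum. The network may be meshed and its limits may bind.
\item Suppose that the price inequality holds, the voltage and current limits are slack, the reference bus trades at a fixed price and the power flow has a stability margin. Then $C$ depends only on the bounds and margins in these conditions. It does not depend on the number of buses, on the topology, or on the smoothness or curvature of the generation costs.
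\end{enumerate}
On a feeder with $n$ lines, $T$ is at most about $n$ times the root-mean-square delay. Theorem \ref{thm:feeder} shows that, with equal delays, every algorithm communicating along the lines needs time of this order. It also shows that the synchronous ADMM in \cite{guo2017async} can need order $n^4$ iterations, for every penalty. To our knowledge, \eqref{eq:headline} is the first time bound for distributed non-convex AC OPF that is optimal in the size of the network in the worst case.

Section \ref{sec:related} reviews earlier work. Section \ref{sec:outer} describes a centralized iteration, and Section \ref{sec:async} shows how asynchronous ADMM carries out its steps. Section \ref{sec:analysis} states the assumptions and the main theorem, which Section \ref{sec:proof} proves. Section \ref{sec:feeder} treats the feeder and the lower bounds, and Section \ref{sec:conclusion} lists what remains open.

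\section{Related Works}
\label{sec:related}

Regional ADMM for the non-convex OPF problem was developed in \cite{erseghe2015,guo2017case,guo2017async}. The effects of the partition and of the delays were studied by simulation in \cite{guo2017case,guo2017delay}. Later theory has mostly aimed at removing the assumptions on the iterates. The two-level ADMM of Sun and Sun \cite{sun2021} finds an $\epsilon$-stationary point in $O(\epsilon^{-4})$ synchronous iterations. Fixed-penalty ADMM has recently been shown to need $O(\epsilon^{-2})$ iterations under a subtransversality condition \cite{lin2026}, and its local convergence is analyzed in \cite{xie2026}. Fast local convergence is also available from ALADIN, which uses a coordinator \cite{engelmann2019}, and from sequential quadratic programming with an inner ADMM \cite{stomberg2022}. These methods are synchronous, and their analyses do not separate the cost of distribution from the difficulty of the problem.

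Another line of work distributes a convex relaxation of OPF \cite{dallanese2013,chang2017}, which yields the global optimum when there is no duality gap \cite{lavaei2012}. Our price condition is a certificate of this kind, written so that the regions can enforce it locally. For convex consensus problems, the optimal dependence on the graph is known in the synchronous case \cite{scaman2017}. Even, Hendrikx and Massouli\'e \cite{even2021} obtain asynchronous rates from a Laplacian weighted by local delay bounds, and on a path their convergence time is quadratic in its length. Partition-explicit rates for synchronous message passing are given in \cite{ding2025}. These last three works do not treat non-convex coupling constraints.

We use several known ideas. The outer step is Tseng's forward--backward--forward method \cite{tseng2000}, analyzed under a weak Minty condition \cite{diakonikolas2021}. Its norm is chosen as in operator preconditioning \cite{mardal2011}, and the penalties scale like the Robin parameters of optimized Schwarz methods \cite{gander2006}. That wave variables tolerate constant delays is classical \cite{anderson1989} and has been used in distributed optimization \cite{hatanaka2018}. As in \cite{even2021}, each delay is treated as equal to its bound, which we arrange with the local clocks of Chandy and Misra \cite{chandy1979}. Restarting from averages follows \cite{applegate2023}. Our contribution is to show that AC OPF has a norm with two properties at once. A proximal step in this norm takes asynchronous time $O(T)$, and under the conditions above the non-convex problem is well conditioned in it, uniformly in the size of the network.

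\section{Centralized Proximal Iteration}
\label{sec:outer}

We regard $\mathbb C$ as a real plane with $\ip uv=\operatorname{Re}(\bar uv)$, and put $b_e=1/|Z_e|$ and $\zeta_e=Z_e/|Z_e|$. The multiplier of \eqref{eq:flow} is $\psi_i=(\pi_i,\eta_i)\in\mathbb C\times\mathbb R$, so that $\pi_i$ is the nodal price of complex power. The full state is $U=(V,\psi)$.

Fix a weight $b_{\rm ref}>0$ and bus weights $m_i>0$. For a bus vector $\varphi$ such as $V$ or $\pi$, and for $\eta$, the \emph{energy norms} are
\begin{equation}
\label{eq:norm}
\|\varphi\|^2=b_{\rm ref}|\varphi_0|^2+\sum_{e=(i,j)}b_e|\varphi_i-\varphi_j|^2,
\qquad
\|\eta\|^2=\sum_i\eta_i^2/m_i .
\end{equation}
We set $\|\psi\|^2=\|\pi\|^2+\|\eta\|^2$ and $\|U\|^2=\|V\|^2+\|\psi\|^2$. Given proximal weights $\alpha_V,\alpha_\psi>0$, we also use $\|U\|_\alpha^2=\alpha_V\|V\|^2+\alpha_\psi\|\psi\|^2$. The dual norms are $\|\cdot\|_*$ and $\|\cdot\|_{\alpha*}$.

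For a line $e=(i,j)$, let $\xi_e(U)=(d_e,V_e,p_e,\pi_e)$ consist of the differences and midpoints
\[
d_e=V_i-V_j,\qquad V_e=\tfrac12(V_i+V_j),\qquad p_e=\pi_i-\pi_j,\qquad \pi_e=\tfrac12(\pi_i+\pi_j).
\]
Since $\bar\pi_iV_i-\bar\pi_jV_j=\bar\pi_ed_e+\bar p_eV_e$, the network part of the Lagrangian is
\begin{equation}
\label{eq:lagr}
\cL(V,\psi):=\ip{\psi}{Q(V)}=\sum_eb_e\ell_e+\sum_i\eta_i|V_i|^2,
\qquad
\ell_e=\ip{\pi_e}{\zeta_e}|d_e|^2+\ip{p_e}{\zeta_eV_e\bar d_e}.
\end{equation}
Let $G=(G_V,G_\psi)=(\nabla_V\cL,-Q(V))$. Differentiating \eqref{eq:lagr} gives
\begin{align}
\ip{G(U)}{U'}&=\sum_eb_e\ip{f_e(\xi_e(U))}{\xi_e(U')}+\sum_i\big(2\eta_i\ip{V_i}{V_i'}-|V_i|^2\eta_i'\big),\label{eq:G}\\
f_e(\xi_e)&=\big(2\ip{\pi_e}{\zeta_e}d_e+\bar p_e\zeta_eV_e,\ \ p_ed_e\bar\zeta_e,\ \ -\zeta_eV_e\bar d_e,\ \ -\zeta_e|d_e|^2\big).\label{eq:f}
\end{align}
Let $\Omega=\{U:V\in\cV\}$. Let $\Phi(U)=\sum_ic_i^*(\psi_i)$ on $\Omega$ and $\Phi=+\infty$ elsewhere, where $c_i^*$ is the convex conjugate. The KKT points of \eqref{eq:opf} are the zeros of $\cA=G+\partial\Phi$. Starting from $U^0\in\Omega$, the centralized iteration is
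\begin{subequations}
\label{eq:outer}
\begin{align}
W^\nu&=\argmin_X\ \Phi(X)+\ip{G(U^\nu)}{X}+\tfrac12\|X-U^\nu\|_\alpha^2,\label{eq:outer1}\\
U^{\nu+1}&=\argmin_{X\in\Omega}\ \ip{G(W^\nu)-G(U^\nu)}{X}+\tfrac12\|X-W^\nu\|_\alpha^2 .\label{eq:outer2}
\end{align}
\end{subequations}
Both steps are convex programs. The exact AC equations enter through $G$, so nothing is relaxed. We call this the \emph{plain} version.

For convergence from a distant start we use a \emph{safeguarded} version. It has parameters $R\ge2$, $\mu>0$, $\omega\in(0,R]$ and $a_e>0$, with $m_i\ge\frac12\sum_{e\ni i}b_ea_e^2$. It differs from the plain version in two ways. First, the constraints
\begin{equation}
\label{eq:box}
\begin{gathered}
|V_i|\le2R,\qquad|\pi_i|\le R,\qquad-\omega m_i\le\eta_i\le Rm_i,\\
\ip{\pi_i}{\zeta_e}\ge\mu\quad(e\ni i),\qquad|p_e|\le a_e\quad(e\in\cE_0)
\end{gathered}
\end{equation}
are added to $\Omega$, and hence to $\Phi$. Second, $f_e(\xi_e)$ in \eqref{eq:G} is replaced by
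\begin{equation}
\label{eq:clip}
f_e(\hat\xi_e)+11R^3(\xi_e-\hat\xi_e),\qquad\hat\xi_e=(\hat d_e,V_e,\hat p_e,\pi_e),
\end{equation}
where $\hat d_e$ and $\hat p_e$ are the projections of $d_e$ and $p_e$ onto the discs about $0$ of radius $2Ra_e$ and $a_e$. We keep the symbols $\Omega,\Phi,G,\cA$ for both versions.

\section{Asynchronous Distributed ADMM}
\label{sec:async}

The buses are partitioned into $K\ge2$ regions, each assigned to a worker. Let $\cT$ be the set of tie lines and $\cT_k$ the set of those that touch region $k$. We require $\cT\cap\cE_0=\emptyset$. A limited line can be prepared for cutting by inserting an unloaded bus at its midpoint and keeping the limit on one half.

Shift the proximal center to the origin, and rescale $V$ and $\psi$ by $\sqrt{\alpha_V}$ and $\sqrt{\alpha_\psi}$. Each step of \eqref{eq:outer} then takes the form
\begin{equation}
\label{eq:inner}
P=\argmin_X\ \sum_k\Phi_k(X_k)+\tfrac12\|X\|^2,
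\end{equation}
where $X_k$ collects the variables of region $k$ and $\Phi_k$ is closed, proper and convex. Write $\varphi_i\in\mathbb C^2$ for the $(V,\pi)$ part of $X$ at bus $i$.

A tie line $e=(i,j)$ is given to the worker that owns bus $i$, together with a copy $u_e$ of $\varphi_j$. Let $x_k$ consist of $X_k$ and the copies held by worker $k$. Let $N_k(x_k)^2$ be the sum of the terms of $\|X\|^2$ that belong to its buses and lines, with $u_e$ in place of $\varphi_j$ on tie lines. Put $F_k=\Phi_k+\frac12N_k^2$. The boundary value $A_{k,e}x_k$ is $u_e$ for the owner of the line and $\varphi_j$ for the worker on the other side. Problem \eqref{eq:inner} becomes
\[
\text{minimize}\ \sum_kF_k(x_k)\quad\text{subject to}\quad A_{k,e}x_k=z_e,\quad\forall k,\ e\in\cT_k .
\]

Each tie line has a lag $\tau_e>0$, which should cover the computation and communication times at that line.

\begin{definition}[Period]
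\label{def:period}
The period $T$ of the partition is the smallest number $T\ge\max_{e\in\cT}\tau_e$ such that
\begin{equation}
\label{eq:period}
\sum_{e=(i,j)\in\cT}b_e\tau_e^2|\varphi_j|^2\le T^2\|\varphi\|^2\qquad\text{for all }\varphi .
\end{equation}
\end{definition}

The best constant $T$ in \eqref{eq:period} is the inverse of the lowest frequency of a network of springs $b_e$ with a mass $b_e\tau_e^2$ at each tie line. If $r_j=\max_\varphi|\varphi_j|^2/\|\varphi\|^2$ denotes the effective resistance from bus $j$ to ground, then
\begin{equation}
\label{eq:cut}
T^2\le\max\Big\{\max_{e\in\cT}\tau_e^2,\ \sum_{e=(i,j)\in\cT}b_e\tau_e^2r_j\Big\}.
\end{equation}
This bound favors partitions that cut few lines, of low admittance, between fast workers. The ADMM penalty on tie line $e$ is
\begin{equation}
\label{eq:rho}
\rho_e=b_e\tau_e/T .
\end{equation}
The voltage difference across a tie line thus has weight $b_e$, and the voltage level has the smaller weight $\rho_e$. The difference is also emphasized in \cite{erseghe2015,guo2017async}, but by a fixed factor. Here the factor $T/\tau_e$ grows with the network.

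A run of ADMM takes place on an interval $[0,L)$ of \emph{virtual time}. Each update of worker $k$ fills in its record $x_k(t),\lambda_{k,e}(t)$ on a new subinterval, and all records are zero for $t<0$. If $e$ joins workers $k$ and $l$, the usual $z$-update defines
\begin{equation}
\label{eq:z}
z_e(t)=\frac{A_{k,e}x_k(t)+A_{l,e}x_l(t)}2+\frac{\lambda_{k,e}(t)+\lambda_{l,e}(t)}{2\rho_e},
\qquad
s_{k,e}(t)=z_e(t)-\frac{\lambda_{k,e}(t)}{\rho_e}.
\end{equation}
Let $t_k$ be the end of the record of worker $k$. Let $t_{k,e}$ be the end of the longest initial part of the neighbor's record that $k$ has received over $e$. Both start at $0$. Worker $k$ has enough information to advance to
\[
t_k^+=\min\Big\{L,\ \min_{e\in\cT_k}\big(\min\{t_k,t_{k,e}\}+\tau_e\big)\Big\}.
\]

\begin{algorithm}[t]
\caption{One run of asynchronous ADMM in region $k$}
\label{alg:run}
\begin{algorithmic}[1]
\Repeat
\State Wait until $t_k^+>t_k$, and fix $I=[t_k,t_k^+)$.
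\State For $e\in\cT_k$, let $q_{k,e}$ be the mean of $s_{k,e}(t-\tau_e)$ over $t\in I$.
\State $x_k\gets\argmin_x\ F_k(x)+\sum_{e\in\cT_k}\frac{\rho_e}2|A_{k,e}x-q_{k,e}|^2$.
\State $\lambda_{k,e}\gets\rho_e(A_{k,e}x_k-q_{k,e})$ for $e\in\cT_k$.
\State Record these values on $I$, and move $t_k$ to the end of $I$.
\State Send $(I,A_{k,e}x_k,\lambda_{k,e})$ over every $e\in\cT_k$.
\Until{$t_k=L$}
\State \Return the mean $X_k^{\rm av}$ of $X_k(t)$ over $[0,L)$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:run} gives the local view. Its subproblem is strongly convex because the network is connected. If all lags and all intervals have the same length, it is ordinary synchronous ADMM. In general, a fast worker can reuse one message of a slow neighbor in many updates, and a slow worker averages many messages of a fast one. No physical clock is needed.

The complete method, which we call \emph{restarted asynchronous ADMM}, is iteration \eqref{eq:outer} with each minimization replaced by one run of Algorithm \ref{alg:run}. Before a run, neighbors exchange their current values at the ends of the tie lines, and each worker evaluates its own components of $G$.

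\section{Convergence Analysis}
\label{sec:analysis}

Throughout, every update finishes and every message arrives after a finite time. The first assumption is used only to convert iterations into time.

\begin{assumption}[Local delay bounds]
\label{ass:delay}
An update of worker $k$, or its evaluation of $G$, takes time at most $h_k>0$. A message over the tie line $e$ between workers $k$ and $l$ takes time at most $\sigma_e$, and $\tau_e\ge\sigma_e+2\max\{h_k,h_l\}$.
\end{assumption}

The other assumptions concern a KKT point $U^\star=(V^\star,\psi^\star)$ of \eqref{eq:opf}. None of them involves the iterates or the partition.

\begin{assumption}[Nondegeneracy]
\label{ass:nondeg}
Each $c_i$ is a convex $C^2$ function restricted by finitely many convex $C^2$ inequalities and affine equations. The resulting nonlinear program \eqref{eq:opf} satisfies the linear independence constraint qualification (LICQ), strict complementarity and the second-order sufficient condition at $U^\star$.
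\end{assumption}

Under Assumption \ref{ass:nondeg}, the plain inclusion $g\in\cA(U)$ has a unique solution $U(g)$ near $U^\star$ for small $g$, and this solution is $C^1$ (Lemma \ref{lem:local}). The \emph{condition number} of the minimum is
\[
\kappa=\max\{1,\ \|G'(U^\star)\|,\ \|U'(0)\|\},
\]
with operator norms taken between $\|\cdot\|$ and $\|\cdot\|_*$.

Let $\delta$ be the smallest number such that $\sum_im_i|\varphi_i|^2\le\delta^2\|\varphi\|^2$ for all $\varphi$. In the safeguarded version, the midpoint values $\varphi_e$ then satisfy
\begin{equation}
\label{eq:hardy}
\sum_eb_ea_e^2|\varphi_e|^2\le\sum_im_i|\varphi_i|^2\le\delta^2\|\varphi\|^2 .
\end{equation}

\begin{assumption}[Price condition]
\label{ass:price}
The reference condition is $V_0=1$. The point $U^\star$ satisfies \eqref{eq:box} strictly, and $|V_i^\star|\le R$, $|d_e^\star|\le Ra_e$ and $|p_e^\star|\le(1-1/R)a_e$ for all buses and lines. Moreover,
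\begin{equation}
\label{eq:price}
\mu-\delta-\omega\delta^2\ge1/R .
\end{equation}
\end{assumption}

In \eqref{eq:price}, $\mu$ is a lower bound on the price of line losses. The term $\delta$ accounts for the variation of prices across the grid, and $\omega\delta^2$ for the multipliers of the lower voltage limits. Some restriction is to be expected in a global result, because AC OPF is NP-hard \cite{bienstock2019}. On the feeder of Section \ref{sec:feeder}, the assumption holds up to at least $64\%$ of the collapse load, for every length.

\begin{assumption}[Slack network limits]
\label{ass:slack}
The reference bus has cost $c_0(s,v)=\operatorname{Re}s$. For $i\ne0$, $c_i(s,v)$ is any closed proper convex function of $s$, restricted to $v\in[v_i^{\min},v_i^{\max}]$. Each $|V_i^\star|^2$, $i\ne0$, is at distance at least $1/R$ from these limits, and $|d_e^\star|+a_e/R\le d_e^{\max}$ for $e\in\cE_0$. Finally, there is a complex number $u$ with $|u|=1$ such that
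\begin{equation}
\label{eq:sector}
\min_e\ip{u}{\zeta_eV_e^\star}-3\delta_V\ge1/R,
\end{equation}
where $\delta_V$ is the smallest number with $\sum_eb_e|d_e^\star|^2|\varphi_e|^2\le\delta_V^2\|\varphi\|^2$ for all $\varphi$.
\end{assumption}

Inequality \eqref{eq:sector} is a margin from voltage collapse. Assumption \ref{ass:slack} allows any number of generator limits to bind, and it needs no strict complementarity.

\begin{theorem}
\label{thm:main}
In each of the cases below there are weights $\alpha_V,\alpha_\psi$ and constants $C_0,C$, all independent of the partition and of the lags, with the following properties. For every timing of updates and messages, restarted asynchronous ADMM with $L=C_0T$ satisfies
\begin{equation}
\label{eq:linear}
\|U^\nu-U^\star\|\le C(1-1/C)^\nu\,\|U^0-U^\star\| .
\end{equation}
Under Assumption \ref{ass:delay}, it reaches $\|U^\nu-U^\star\|\le\epsilon\|U^0-U^\star\|$ within time $CT\log(2/\epsilon)$, for every $\epsilon\in(0,1]$.
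\begin{enumerate}
\item[(a)] Assumption \ref{ass:nondeg} holds, the plain version is used, and $U^0\in\Omega$ lies in a neighborhood of $U^\star$ that is also independent of the partition and the lags. Then $C_0$ and $C$ are bounded by a universal polynomial in $\kappa$.
\item[(b)] Assumptions \ref{ass:nondeg} and \ref{ass:price} hold, the safeguarded version is used, and $U^0\in\Omega$ is arbitrary. Then $C_0$ and $C$ depend only on problem \eqref{eq:opf} and the weights and safeguards of Section \ref{sec:outer}.
\item[(c)] Assumptions \ref{ass:price} and \ref{ass:slack} hold, the safeguarded version is used, and $U^0\in\Omega$ is arbitrary. Then $C_0$ and $C$ are bounded by a universal polynomial in $R$.
\end{enumerate}
In cases (b) and (c), $V^\star$ is the unique global minimizer of \eqref{eq:opf}.
\end{theorem}

Cases (b) and (c) include the flat start $V^0\equiv1$, with any prices that satisfy \eqref{eq:box}. The proof is unchanged if $T$ is replaced everywhere by an upper bound, such as the one from \eqref{eq:cut}.

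\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

We show that one run solves \eqref{eq:inner} to a fixed relative accuracy in time $O(T)$, and that iteration \eqref{eq:outer} contracts in spite of such errors. The five lemmas below are proved in the Appendix. The first two concern Algorithm \ref{alg:run}.

\begin{lemma}
\label{lem:accuracy}
If $L\ge16T$, the output of a run satisfies $X_k^{\rm av}\in\operatorname{dom}\Phi_k$ for all $k$, and
\[
\|X^{\rm av}-P\|\le\sqrt{8T/L}\,\|P\| .
\]
\end{lemma}

\begin{lemma}
\label{lem:time}
Every run ends after finitely many updates. Under Assumption \ref{ass:delay}, if all workers have finished one run by time $r$, they all finish the next by time $r+L+2T$.
\end{lemma}

The other three concern only the centralized problem.

\begin{lemma}
\label{lem:local}
Under Assumption \ref{ass:nondeg}, the plain inclusion $g\in\cA(U)$ has, for small $g$, a unique solution $U(g)$ near $U^\star$. This solution is $C^1$, and
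\[
\ip{g}{U(g)-U^\star}\ge-\kappa\|g_\psi\|_*^2-o(\|g\|_*^2).
\]
\end{lemma}

For the safeguarded version, put $y^\star=Q(V^\star)$ and
\[
B(\psi)=\sum_i\big(c_i(y_i^\star)+c_i^*(\psi_i)-\ip{\psi_i}{y_i^\star}\big),
\qquad
E(\psi)^2=\sum_eb_e|p_e-\hat p_e|^2 .
\]
By the Fenchel--Young inequality, $B(\psi)\ge0$, with equality exactly when $\psi_i\in\partial c_i(y_i^\star)$ for all $i$.

\begin{lemma}
\label{lem:global}
Under Assumption \ref{ass:price}, $V^\star$ is the unique global minimizer of \eqref{eq:opf}. In the safeguarded version, $0\in\cA(U^\star)$, and $G$ is Lipschitz on $\Omega$ from $\|\cdot\|$ to $\|\cdot\|_*$, with a constant $M$ that is polynomial in $R$. For all $U\in\Omega$,
\begin{equation}
\label{eq:key}
\ip{G(U)}{U-U^\star}+\Phi(U)-\Phi(U^\star)\ge\tfrac2R\|V-V^\star\|^2+E(\psi)^2+B(\psi).
\end{equation}
\end{lemma}

If $g\in\cA(U)$, convexity of $\Phi$ shows that the left side of \eqref{eq:key} is at most $\ip g{U-U^\star}$.

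\begin{lemma}
\label{lem:error}
In cases (b) and (c), there is a constant $\chi_0$ such that $\|U-U^\star\|\le\chi_0\|g\|_*$ whenever $g\in\cA(U)$. In case (c), $\chi_0$ is polynomial in $R$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: choice of the weights.} We find $\alpha_V,\alpha_\psi$, a constant $\chi\ge1$ and a radius $r_0\in(0,\infty]$ such that
\begin{subequations}
\label{eq:H}
\begin{align}
\|G(U)-G(U')\|_{\alpha*}&\le\tfrac12\|U-U'\|_\alpha,\label{eq:H1}\\
\ip g{U-U^\star}&\ge-\tfrac1{18}\|g\|_{\alpha*}^2,\label{eq:H2}\\
\|U-U^\star\|_\alpha&\le\chi\|g\|_{\alpha*}.\label{eq:H3}
\end{align}
\end{subequations}
Here $U,U'\in\Omega$ are within $\|\cdot\|_\alpha$-distance $r_0$ of $U^\star$, and $g$ is any element of $\cA(U)$ with $\|g\|_{\alpha*}<r_0$.

In cases (b) and (c), take $\alpha_V=\alpha_\psi=2M$. Lemmas \ref{lem:global} and \ref{lem:error} give \eqref{eq:H} with $r_0=\infty$ and $\chi=\max\{1,2M\chi_0\}$.

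In case (a), take $\alpha_\psi=1/(36\kappa)$ and $\alpha_V=32\kappa^2/\alpha_\psi$. Near $U^\star$ the map $G$ is $2\kappa$-Lipschitz, and $G_\psi$ depends only on $V$. Hence
\[
\|G(U)-G(U')\|_{\alpha*}^2\le4\kappa^2\Big(\frac{\|U-U'\|^2}{\alpha_V}+\frac{\|V-V'\|^2}{\alpha_\psi}\Big)\le\frac{8\kappa^2}{\alpha_V\alpha_\psi}\|U-U'\|_\alpha^2,
\]
which is \eqref{eq:H1}. Since $\kappa\|g_\psi\|_*^2\le\frac1{36}\|g\|_{\alpha*}^2$, Lemma \ref{lem:local} gives \eqref{eq:H2} for small $r_0$. It also gives $\|U(g)-U^\star\|\le2\kappa\|g\|_*$ for small $g$, and so \eqref{eq:H3} holds with $\chi=2\kappa\alpha_V$.

\emph{Step 2: the exact iteration.} In Steps 2 and 3 all norms are $\|\cdot\|_\alpha$, and gradients are identified with vectors through the corresponding inner product. Let $U=U^\nu$ and $D=\|U-U^\star\|$, and suppose that $D<r_0/4$. Let $W^\circ$ and $U^\circ$ be the exact results of \eqref{eq:outer1} and \eqref{eq:outer2}, and put $s=\|W^\circ-U\|$.

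The point $U^\star$ is fixed by \eqref{eq:outer1}, and proximal maps are nonexpansive. Thus $\|W^\circ-U^\star\|\le\frac32D$ and $s\le\frac52D$. Put $h=G(W^\circ)-G(U)$ and $g=U-W^\circ+h$. Then $\|h\|\le s/2$ and $\|g\|\le\frac32s<r_0$. Optimality in \eqref{eq:outer1} says that $g\in\cA(W^\circ)$. Since $U^\circ$ is the projection of $W^\circ-h$ onto $\Omega$, inequality \eqref{eq:H2} gives
\[
\|U^\circ-U^\star\|^2\le\|W^\circ-h-U^\star\|^2=D^2-s^2+\|h\|^2-2\ip g{W^\circ-U^\star}\le D^2-\tfrac12s^2 .
\]
By \eqref{eq:H3}, $D\le s+\chi\|g\|\le\frac52\chi s$. If $D>0$, it follows that
\begin{equation}
\label{eq:exact}
\|U^\circ-U^\star\|\le D-\frac{s^2}{4D}\le D-\frac s{10\chi}.
\end{equation}
If $D=0$, then $s=0$ and the outer inequality is trivial.

\emph{Step 3: the errors of the two runs.} Take $C_0=20000\chi^2$, so that the factor in Lemma \ref{lem:accuracy} is $\theta=1/(50\chi)$. The first run returns $W\in\Omega$ with $\|W-W^\circ\|\le\theta s$. In particular, $\|W-U^\star\|\le2D$. Let $U'$ be the projection of $W-(G(W)-G(U))$ onto $\Omega$, which is the point that the second run approximates. By \eqref{eq:H1},
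\[
\|U'-U^\circ\|\le\tfrac32\theta s,\qquad\|U'-W\|\le\tfrac12\|W-U\|\le s .
\]
The second run returns $U^{\nu+1}\in\Omega$ with $\|U^{\nu+1}-U'\|\le\theta s$. Combining these bounds with \eqref{eq:exact},
\[
\|U^{\nu+1}-U^\star\|\le D-\frac s{10\chi}+\frac52\theta s=D-\frac s{20\chi}\le\Big(1-\frac1{50\chi^2}\Big)D .
\]

By induction this holds for all $\nu$ if $\|U^0-U^\star\|_\alpha<r_0/4$. Returning to the unweighted norm costs a factor $\sqrt{\alpha_V/\alpha_\psi}$, which proves \eqref{eq:linear}. By Lemma \ref{lem:time}, $U^\nu$ is available at time $2\nu(C_0+2)T$. The time bound follows after enlarging $C$. The quantities $\alpha_V,\alpha_\psi,\chi,r_0$ were chosen without reference to the partition or the lags, and they have the stated dependence on $\kappa$ or $R$. Global optimality is part of Lemma \ref{lem:global}.
\end{proof}

\section{Application: Scaling on a Feeder}
\label{sec:feeder}

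\subsection{Problem Formulation}

Consider a path with buses $0,\dots,n$, where $n\ge2$ and every bus is a region. Each line has impedance $1/n$, so $b_e=n$ and $\zeta_e=1$. Bus $0$ has $V_0=1$ and cost $\operatorname{Re}S_0$. The intermediate buses have no injection, and bus $n$ has a real load $D(1-D)$ with $0\le D\le0.2$. The feeder collapses at load $1/4$, so this range reaches $64\%$ of that value. The voltage limits are $0.7\le|V_i|\le1.1$, and $\cE_0=\emptyset$.

A KKT point is
\[
V_i^\star=1-\frac{Di}n,\qquad\pi_i^\star V_i^\star=1+\frac D{1-2D}\,\frac in,\qquad\eta^\star=0 .
\]
Indeed, let $Y$ be the admittance matrix. For real data and $\eta=0$, stationarity at bus $i\ne0$ reads $\pi_i(YV)_i+(Y(\pi V))_i=0$. Both terms vanish for $0<i<n$, and at $i=n$ they equal $-D/(1-2D)$ and $D/(1-2D)$. Differentiating $\pi^\star$ with respect to $i/n$ gives
\[
n|p_e^\star|\le\frac{2D}{(1-2D)(1-D)}\le\frac56 .
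\]

Take $b_{\rm ref}=100$, $a_e=1/n$, $m_i=\frac12\sum_{e\ni i}b_ea_e^2$, $\mu=0.95$, $\omega=0.1$ and $R=10$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:point}
|\varphi_i|^2\le(i/n+0.01)\|\varphi\|^2 .
\end{equation}
Hence $\delta^2\le0.51$ and $\delta_V\le D\delta$. The left side of \eqref{eq:price} exceeds $0.18$, and that of \eqref{eq:sector} with $u=1$ exceeds $0.37$. So Assumptions \ref{ass:price} and \ref{ass:slack} hold with $R=10$ for every $n$. The flat start $V=\pi\equiv1$, $\eta=0$ lies in $\Omega$, at distance less than $1$ from $U^\star$.

\subsection{Upper and Lower Bounds}

We compare with the synchronous ADMM of \cite{guo2017async}. In that method, each region keeps copies of the adjacent voltages and solves its own AC subproblem. Across each line the regions agree on $2(V_i-V_j)$ and $\frac12(V_i+V_j)$, with a common penalty $\rho$.

\begin{theorem}
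\label{thm:feeder}
There is an absolute constant $C$ such that the following hold on the feeder, for every $n\ge2$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass:delay}, the safeguarded restarted asynchronous ADMM reaches relative accuracy $\epsilon$ from any start in $\Omega$ within time $Cn\tau_{\rm rms}\log(2/\epsilon)$, where $\tau_{\rm rms}^2=\frac1n\sum_e\tau_e^2$.
\item[(b)] Suppose that messages travel only along lines, that each crossing takes time $\tau/2$, and that only bus $n$ initially knows its load. For every deterministic algorithm and every time $t<n\tau/4$, there is a $D\in\{0.1,0.2\}$ for which the voltages held by the workers at time $t$ satisfy $\|V-V^\star\|>1/50$.
\item[(c)] Let $D=0$. For every $\rho>0$, the synchronous ADMM of \cite{guo2017async} has initial points, arbitrarily close to the solution, from which each iteration multiplies the Euclidean norm of the error in $z-\lambda/\rho$ by a factor of at least $1-C/n^4$.
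\end{enumerate}
\end{theorem}

\begin{proof}
(a) Inequalities \eqref{eq:cut} and \eqref{eq:point} give $T\le1.01\,n\tau_{\rm rms}$. Apply Theorem \ref{thm:main}(c).

(b) Bus $i=\lfloor n/2\rfloor$ is at least $n/2$ lines from the load, so it holds the same voltage at time $t$ in both instances. Its optimal voltages differ by $0.1\,i/n\ge1/30$. In one instance its error is therefore at least $1/60$, and \eqref{eq:point} gives $\|V-V^\star\|\ge1/(60\sqrt{0.51})>1/50$.

(c) At an unloaded bus with nonzero voltage, the power balance says that the injected current is zero. The regional constraints are therefore linear, apart from the voltage limits. They are $V_0=1$ in region $0$, $V_{i-1}-2V_i+V_{i+1}=0$ in region $i$ for $0<i<n$, and $V_n=V_{n-1}$ in region $n$. The only cost, $n\operatorname{Re}(1-V_1)$ in region $0$, is affine.

Stack the boundary values of all regions. Let $\mathcal M$ be the subspace of variations allowed by the regional linear constraints, and $\mathcal S$ the subspace on which the two sides of every line agree. Let $R_{\mathcal M}$ and $R_{\mathcal S}$ be the reflections in these subspaces. While the error $\tilde s$ in $z-\lambda/\rho$ is small, the voltage limits are inactive and the $x$-update projects $\tilde s$ onto $\mathcal M$. The $\lambda$- and $z$-updates then give
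\[
\tilde s\ \mapsto\ \tfrac12(I+R_{\mathcal S}R_{\mathcal M})\tilde s
\]
for every $\rho$. This map is nonexpansive, so a small error stays small.

The linear constraints have a unique common solution, so $\mathcal M\cap\mathcal S=\{0\}$. Let $\vartheta>0$ be the smallest angle between these subspaces. The voltage variation $\varphi_i=\sin(\pi i/2n)$ defines a vector of $\mathcal S$ whose norm is of order $\sqrt n$. It violates each regional constraint by $O(n^{-2})$, which can be repaired by changing one copy in that region by $O(n^{-2})$. Hence $\sin\vartheta=O(n^{-2})$. On the plane spanned by two vectors that attain the angle, $R_{\mathcal S}R_{\mathcal M}$ is a rotation by $2\vartheta$. The iteration is there $\cos\vartheta$ times a rotation, as in \cite{bauschke2014}, and $\cos\vartheta\ge1-C/n^4$.
\end{proof}

With equal lags $\tau$, the time $n\tau/4$ in (b) is at least $T/5$. So the factor $T$ in Theorem \ref{thm:main} cannot be improved in the worst case.

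Part (a) also measures the gain from asynchrony. Let one update or message take time of order $1$, except that worker $\lfloor n/2\rfloor$ takes time $\sqrt n$ per update. Then $\tau_{\rm rms}=O(1)$, and a fixed accuracy is still reached in time $O(n)$. In a synchronous method, information moves one line per iteration. By the argument for (b), the slow worker must complete order $n$ iterations, which takes time of order $n^{3/2}$.

\section{Conclusions and Future Works}
\label{sec:conclusion}

For restarted asynchronous ADMM, the time needed to solve AC OPF is bounded by a constant of the centralized problem, times the period of the partition, times the number of digits required. This holds locally at every nondegenerate minimum, and from a flat start if the price condition holds as well. The period also determines the penalties \eqref{eq:rho} and gives a criterion for choosing the partition.

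Several questions remain. The method is not that of \cite{guo2017async}: it averages messages, restarts, and evaluates the non-convex terms only between runs. Our constants are large, we have not optimized them, and we report no simulations. We have shown that $C$ is independent of the size of the network only when the voltage and current limits are slack, and it would be valuable to identify congested networks with the same property. Finally, $T$ is optimal in the worst case, but we do not claim that it is optimal on every network.

\appendix

\section{Proof of Lemma \ref{lem:accuracy}}

Let $\varphi$ now denote the $(V,\pi)$ part of $P$. Define $x^\star$ from $P$ by setting $u_e=\varphi_j$. For a tie line $e=(i,j)$ owned by $k$, with $l$ on the other side, put
\[
\lambda_{k,e}^\star=b_e(\varphi_i-\varphi_j)=-\lambda_{l,e}^\star .
\]
Optimality in \eqref{eq:inner} says that $-\sum_eA_{k,e}^\top\lambda_{k,e}^\star\in\partial F_k(x_k^\star)$ for every $k$.

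Regard $q_{k,e}$ as a piecewise constant function of virtual time. By the $\lambda$-update, $q_{k,e}=A_{k,e}x_k-\lambda_{k,e}/\rho_e$. Put $w_{k,e}=A_{k,e}x_k+\lambda_{k,e}/\rho_e$. Then \eqref{eq:z} reads
\begin{equation}
\label{eq:wave}
s_{k,e}=\tfrac12(q_{k,e}+w_{l,e}).
\end{equation}
The same formulas hold at $(x^\star,\lambda^\star)$, with $s_{k,e}^\star=q_{k,e}^\star=\varphi_j-\lambda_{k,e}^\star/\rho_e$. A tilde denotes the difference from these starred values.

The $x$-update gives $-\sum_eA_{k,e}^\top\lambda_{k,e}\in\partial F_k(x_k)$. Since $F_k-\frac12N_k^2$ is convex,
\[
\sum_{e\in\cT_k}\rho_e\big(|\tilde w_{k,e}|^2-|\tilde q_{k,e}|^2\big)=4\sum_{e\in\cT_k}\ip{A_{k,e}\tilde x_k}{\tilde\lambda_{k,e}}\le-4N_k(\tilde x_k)^2 .
\]
Put $N^2=\sum_kN_k^2$. By \eqref{eq:wave} and convexity of the square, at every $t\in[0,L)$,
\begin{equation}
\label{eq:pointwise}
\sum_{k,e}\rho_e|\tilde s_{k,e}|^2+2N(\tilde x)^2\le\sum_{k,e}\rho_e|\tilde q_{k,e}|^2 .
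\end{equation}
On each interval of worker $k$, $\tilde q_{k,e}$ is the mean of $\tilde s_{k,e}(\cdot-\tau_e)$. Whatever the intervals are, Jensen's inequality therefore gives
\begin{equation}
\label{eq:jensen}
\int_0^L\tilde q_{k,e}=\int_{-\tau_e}^{L-\tau_e}\tilde s_{k,e},
\qquad
\int_0^L|\tilde q_{k,e}|^2\le\int_{-\tau_e}^{L-\tau_e}|\tilde s_{k,e}|^2 .
\end{equation}
Let $H(t)=\sum_{k,e}\rho_e\int_{t-\tau_e}^t|\tilde s_{k,e}|^2$. Integrating \eqref{eq:pointwise} and using \eqref{eq:jensen}, we obtain
\begin{equation}
\label{eq:energy}
H(L)+2\int_0^LN(\tilde x)^2\le H(0).
\end{equation}
For $t<0$ we have $\tilde s=-s^\star$. By \eqref{eq:rho} and \eqref{eq:period},
\[
H(0)=2\sum_{e\in\cT}\tau_e\Big(\rho_e|\varphi_j|^2+\frac{b_e^2|\varphi_i-\varphi_j|^2}{\rho_e}\Big)
=\frac2T\sum_{e\in\cT}b_e\tau_e^2|\varphi_j|^2+2T\sum_{e\in\cT}b_e|\varphi_i-\varphi_j|^2\le4T\|P\|^2 .
\]
So the mean $x^{\rm av}$ of the record satisfies $N(x^{\rm av}-x^\star)^2\le(2T/L)\|P\|^2$.

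It remains to bound the mismatch $J_e=A_{k,e}x_k^{\rm av}-A_{l,e}x_l^{\rm av}$. By \eqref{eq:wave},
\[
A_{k,e}x_k-A_{l,e}x_l=(\tilde s_{l,e}-\tilde q_{l,e})-(\tilde s_{k,e}-\tilde q_{k,e}).
\]
By \eqref{eq:jensen}, $LJ_e$ is then a signed sum of four integrals, those of $\tilde s_{k,e}$ and $\tilde s_{l,e}$ over $[-\tau_e,0]$ and $[L-\tau_e,L]$. The Cauchy--Schwarz inequality, the identity $b_e\tau_e=T\rho_e$ and \eqref{eq:energy} give
\[
\sum_{e\in\cT}b_e|J_e|^2\le\frac{4T}{L^2}\big(H(0)+H(L)\big)\le\frac{32T^2}{L^2}\|P\|^2\le\frac{2T}L\|P\|^2 .
\]
The norm $\|X^{\rm av}-P\|$ differs from $N(x^{\rm av}-x^\star)$ only in that each copy is replaced by the value at its bus. By the triangle inequality it is at most $2\sqrt{2T/L}\,\|P\|$. Finally, $X_k^{\rm av}$ is a convex combination of points of $\operatorname{dom}\Phi_k$. \qed

\section{Proof of Lemma \ref{lem:time}}

Every value of a counter $t_k$ is either $L$ or a sum of lags, so there are finitely many possible values, and each update increases a counter. Once all messages have arrived, a worker with the smallest counter can advance unless that counter is $L$. Hence the run ends.

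Under Assumption \ref{ass:delay}, the exchange before a run and the evaluation of $G$ take time at most $\max_e\tau_e\le T$. Measure real time $r$ from the moment when all workers have entered the run. The quantity $t_k^+$ never decreases. A worker needs at most $h_k$ to finish its current update and at most $h_k$ for the next one. Thus
\begin{equation}
\label{eq:advance}
t_k(r+2h_k)\ge t_k^+(r)\qquad\text{for }r\ge0 .
\end{equation}

We claim that $t_k(r)\ge\min\{L,r-2h_k\}$ for all $k$ and $r$. This is trivial when $r\le2h_k$. Suppose that it holds for all workers up to time $r_1\ge0$. For $0\le r\le r_1$ and a tie line $e$ between $k$ and $l$,
\[
t_{k,e}(r)\ge t_l(r-\sigma_e)\ge\min\{L,r-\sigma_e-2h_l\}.
\]
The lower bound on $\tau_e$ now gives $t_k^+(r)\ge\min\{L,r\}$. By \eqref{eq:advance}, the claim holds up to time $r_1+2\min_kh_k$, and by induction it holds always. All workers therefore finish by $r=L+2\max_kh_k\le L+T$. \qed

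\section{Proof of Lemma \ref{lem:local}}

Put $y=Q(V)+g_\psi$. The inclusion $g\in\cA(U)$ says that $\psi_i\in\partial c_i(y_i)$ for all $i$, and that $g_V-\nabla_V\cL$ is normal to $\cV$ at $V$. Near $(U^\star,0)$, by LICQ, these are the KKT conditions of the perturbed program
\[
\text{minimize}\ \sum_ic_i(y_i)-\ip{g_V}V\quad\text{subject to}\quad Q(V)+g_\psi=y,\quad V\in\cV .
\]
LICQ also shows that the multipliers of the limits are close to those at $U^\star$.

We use the classical sensitivity theorem \cite{fiacco1983}. For a parametric program with $C^2$ data, a KKT point that satisfies LICQ, strict complementarity and the second-order sufficient condition continues to a locally unique $C^1$ family of primal--dual KKT points. The gradient of the objective value along this family is the partial gradient of the Lagrangian in the parameter.

This gives $U(g)$. It also shows that the objective value $v(g)$ has gradient $(-V(g),\psi(g))$, so $v$ is $C^2$. Write $v_{VV},v_{V\psi},v_{\psi V},v_{\psi\psi}$ for the blocks of its Hessian at $0$. The two mixed terms cancel by symmetry, and therefore
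\[
\ip g{U(g)-U^\star}=-v_{VV}[g_V,g_V]+v_{\psi\psi}[g_\psi,g_\psi]+o(\|g\|_*^2).
\]
The second term is at least $-\kappa\|g_\psi\|_*^2$, because $v_{\psi\psi}$ is a block of $U'(0)$.

To see that the first term is nonnegative, take $g_\psi=0$. Then $V(g)$ is feasible for \eqref{eq:opf}, and its cost is
\[
v(g)-\ip g{\nabla v(g)}=v(0)-\tfrac12v_{VV}[g_V,g_V]+o(\|g\|_*^2).
\]
This is at least $v(0)$ for small $g$, since $V^\star$ is a local minimizer. Hence $v_{VV}[g_V,g_V]\le0$. \qed

\section{Proof of Lemma \ref{lem:global}}

In the remaining proofs, a tilde denotes the difference from the value at $U^\star$, and $C$ denotes a constant that is polynomial in $R$. Assumption \ref{ass:price} implies $\delta\le\mu\le R$. For $V\in\cV$ we have $\tilde V_0=0$, so $\sum_eb_e|\tilde d_e|^2=\|\tilde V\|^2$. The Cauchy--Schwarz inequality, \eqref{eq:hardy} and \eqref{eq:price} give
\begin{equation}
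\label{eq:convex}
\sum_eb_e\big(\mu|\tilde d_e|^2-a_e|\tilde d_e||\tilde V_e|\big)-\omega\sum_im_i|\tilde V_i|^2\ge\tfrac1R\|\tilde V\|^2 .
\end{equation}

\emph{Global optimality.} The function $\cL(\cdot,\psi^\star)$ is a quadratic form, and $\psi_i^\star\in\partial c_i(y_i^\star)$. For every $V\in\cV$,
\[
\sum_ic_i(Q_i(V))-\sum_ic_i(y_i^\star)\ge\cL(V,\psi^\star)-\cL(V^\star,\psi^\star)=\ip{\nabla_V\cL(U^\star)}{\tilde V}+\cL(\tilde V,\psi^\star).
\]
The first term on the right is nonnegative by the KKT conditions. The second is at least $\|\tilde V\|^2/R$, by \eqref{eq:lagr} and \eqref{eq:convex}.

\emph{Lipschitz continuity.} On $\Omega$, the quantities $\hat d_e/a_e$, $V_e$, $\hat p_e/a_e$ and $\pi_e$ are bounded by $2R$. Let $\Delta$ denote the difference between two points of $\Omega$, and put
\[
\Delta_e=|\Delta d_e|+|\Delta p_e|+a_e|\Delta V_e|+a_e|\Delta\pi_e| .
\]
Projections are nonexpansive. So \eqref{eq:f} shows that the first and third components of \eqref{eq:clip} change by at most $C\Delta_e$, and the second and fourth by at most $Ca_e\Delta_e$. At the buses,
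\[
|\Delta(2\eta_iV_i)|\le4R|\Delta\eta_i|+2Rm_i|\Delta V_i|,\qquad\big|\Delta|V_i|^2\big|\le4R|\Delta V_i| .
\]
Inserting these bounds in \eqref{eq:G}, and using the Cauchy--Schwarz inequality and \eqref{eq:hardy}, gives $|\ip{\Delta G}{U'}|\le C\|\Delta U\|\|U'\|$.

\emph{Inequality \eqref{eq:key}.} Suppose that a function $\ell(x;y)$ is a quadratic form in $x$ and linear in $y$, and let $f=(\nabla_x\ell,-\nabla_y\ell)$. Direct expansion gives
\begin{equation}
\label{eq:cubic}
\ip{f(x,y)-f(x',y')}{(x-x',\,y-y')}=\ell(x-x';\,y+y').
\end{equation}
Fix a line and drop the index $e$ on $a,d,p,\xi,f$. Apply \eqref{eq:cubic} to $\ell_e$, with $x=(d,V_e)$ and $y=(p,\pi_e)$. Since $|\hat d-d^\star|\le|\tilde d|$,
\begin{equation}
\label{eq:line1}
\ip{f(\hat\xi)-f(\xi^\star)}{\hat\xi-\xi^\star}\ge2\mu|\hat d-d^\star|^2-2a|\tilde d||\tilde V_e| .
\end{equation}

The first and third components of $f$ have modulus at most $5R^2a$ at both $\hat\xi$ and $\xi^\star$. The points $d^\star$ and $p^\star$ lie at least $a/R$ inside their discs. With $\gamma=|d-\hat d|+|p-\hat p|$, these two facts give
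\[
\ip{f(\hat\xi)-f(\xi^\star)}{\xi-\hat\xi}\ge-10R^2a\gamma,
\qquad
\ip{\xi-\hat\xi}{\tilde\xi}\ge a\gamma/R .
\]
So $10R^3$ of the coefficient $11R^3$ in \eqref{eq:clip} compensates for the clipping. For the remaining $R^3$, the projection inequality gives
\[
2\ip{d-\hat d}{\tilde d}\ge|\tilde d|^2-|\hat d-d^\star|^2\ge0,
\qquad
\ip{p-\hat p}{\tilde p}\ge|p-\hat p|^2 .
\]
Since $R^3\ge4R\ge4\mu$, adding these bounds to \eqref{eq:line1} yields
\[
\ip{f(\hat\xi)+11R^3(\xi-\hat\xi)-f(\xi^\star)}{\tilde\xi}\ge2\mu|\tilde d|^2-2a|\tilde d||\tilde V_e|+|p-\hat p|^2 .
\]
By \eqref{eq:cubic}, bus $i$ contributes $(\eta_i+\eta_i^\star)|\tilde V_i|^2\ge-2\omega m_i|\tilde V_i|^2$. Summing over lines and buses and using \eqref{eq:convex},
\[
\ip{G(U)-G(U^\star)}{\tilde U}\ge\tfrac2R\|\tilde V\|^2+E(\psi)^2 .
\]
Nothing is clipped at $U^\star$, and $B(\psi^\star)=0$. Therefore
\[
\ip{G(U^\star)}{\tilde U}+\Phi(U)-\Phi(U^\star)=\ip{\nabla_V\cL(U^\star)}{\tilde V}+B(\psi)\ge B(\psi)\ge0 .
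\]
This shows that $0\in\cA(U^\star)$, and the sum of the last two displays is \eqref{eq:key}. \qed

\section{Proof of Lemma \ref{lem:error}}

\emph{Case (b).} Near $U^\star$ the safeguards are inactive, so Lemma \ref{lem:local} gives the bound for $(U,g)$ near $(U^\star,0)$. Suppose that there is no global constant. Then there are $g^j\in\cA(U^j)$ with $\|U^j-U^\star\|>j\|g^j\|_*$. The set $\Omega$ is compact, so $g^j\to0$, and along a subsequence $U^j$ converges to some $U$. The graph of $\cA$ is closed, so $0\in\cA(U)$.

By \eqref{eq:key}, $V=V^\star$ and $E(\psi)=B(\psi)=0$. Thus nothing is clipped at $U$, and $\psi_i\in\partial c_i(y_i^\star)$ for all $i$. The bounds $|V_i|\le2R$ are inactive, so $-\nabla_V\cL(V^\star,\psi)$ is normal to $\cV$. Hence $\psi$ is a Lagrange multiplier of \eqref{eq:opf} at $V^\star$, and LICQ gives $\psi=\psi^\star$. This contradicts the local bound.

\emph{Case (c).} Let $g\in\cA(U)$ and $D=\|\tilde U\|$. By \eqref{eq:key},
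\begin{equation}
\label{eq:primal}
\|\tilde V\|^2+E(\psi)^2\le R\|g\|_*D .
\end{equation}
It remains to bound $\tilde\psi$. Since $\Phi(U)$ is finite, $\psi_0=\psi_0^\star=(1,0)$. The margins in the voltage limits, and then $|\eta_i|\le Rm_i$, give
\begin{equation}
\label{eq:eta}
B(\psi)\ge\tfrac1R\sum_i|\eta_i|\ge R^{-2}\|\eta\|^2 .
\end{equation}
The same inequality at $\psi^\star$ shows that $\eta^\star=0$.

We test the inclusion with a voltage variation built from the price error,
\[
\varphi_i=-t\,u\,\overline{\tilde\pi_i},\qquad t=\frac1{4R^7}.
\]
It satisfies $\varphi_0=0$, $\|\varphi\|\le\|\tilde\psi\|$ and $|\varphi_i|\le R$. On the lines of $\cE_0$, it satisfies $|\varphi_i-\varphi_j|\le2ta_e\le a_e/R$. Hence $(V^\star\pm\varphi,\psi^\star)\in\Omega$, and in particular $\ip{\nabla_V\cL(U^\star)}\varphi=0$. Since $\cL$ is linear in $\psi$, formula \eqref{eq:lagr} gives
\begin{align*}
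\ip{\nabla_V\cL(V^\star,\psi)}\varphi
={}&\sum_{e=(i,j)}b_e\Big[\ip{\tilde p_e}{\zeta_eV_e^\star\overline{(\varphi_i-\varphi_j)}}
+\ip{\tilde p_e}{\zeta_e\varphi_e\overline{d_e^\star}}
+2\ip{\tilde\pi_e}{\zeta_e}\ip{d_e^\star}{\varphi_i-\varphi_j}\Big]\\
&+2\sum_i\eta_i\ip{V_i^\star}{\varphi_i}.
\end{align*}
The first term in the bracket equals $-t\ip u{\zeta_eV_e^\star}|\tilde p_e|^2$. The other two are together at most $3t|d_e^\star||\tilde\pi_e||\tilde p_e|$, and their weighted sum is at most $3t\delta_V\|\tilde\pi\|^2$. The last sum is at most $2tR\delta\|\eta\|\|\tilde\pi\|$. By \eqref{eq:sector}, \eqref{eq:eta} and Young's inequality,
\begin{equation}
\label{eq:dual}
B(\psi)-\ip{\nabla_V\cL(V^\star,\psi)}\varphi\ge\frac{\|\eta\|^2}{R^2}+\frac tR\|\tilde\pi\|^2-2tR^2\|\eta\|\|\tilde\pi\|\ge\frac t{2R}\|\tilde\psi\|^2 .
\end{equation}

Next we compare $\nabla_V\cL(V^\star,\psi)$ with $G_V(U)$. At $(V^\star,\psi)$ only the price differences can be clipped. By \eqref{eq:f} and \eqref{eq:hardy}, clipping changes the gradient by at most $R(1+\delta)E(\psi)$ in the dual norm. Together with the Lipschitz bound, this gives
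\begin{equation}
\label{eq:compare}
\|G_V(U)-\nabla_V\cL(V^\star,\psi)\|_*\le C\big(\|\tilde V\|+E(\psi)\big).
\end{equation}

Finally, apply the subgradient inequality for $g-G(U)\in\partial\Phi(U)$ at the point $X=(V^\star+\varphi,\psi^\star)$, where $\Phi(X)=\Phi(U^\star)$. With \eqref{eq:key}, it gives
\[
B(\psi)-\ip{G_V(U)}\varphi\le\ip g{U-X}\le2\|g\|_*D .
\]
By \eqref{eq:dual} and \eqref{eq:compare},
\[
\frac t{2R}\|\tilde\psi\|^2\le2\|g\|_*D+C\big(\|\tilde V\|+E(\psi)\big)\|\tilde\psi\| .
\]
Young's inequality and \eqref{eq:primal} now give $\|\tilde\psi\|^2\le C\|g\|_*D$. Adding \eqref{eq:primal}, we obtain $D^2\le C\|g\|_*D$, which is the claim. \qed

\end{document}
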